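# The Optimal Trade-Off for Multi-Way Branching in Decision Tree Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour and McAllester showed that top-down tree growth remains a boosting algorithm when a $k$-way branch is required to return about $\ln k$ times as much as a binary one. Their tree with $s$ leaves has training error at most $s^{-\gamma}$, where $\gamma$ is the weak learning parameter. We determine the exact trade-off curve. It gives a procedure that does not need to know $\gamma$, considers every branch that fits in the budget, and has error $O(s^{-\alpha})$ with $\alpha=\log_2\frac1{1-\gamma}>1.44\gamma$. Our bound on the index of the tree is optimal for every $s$, no value of the curve can be relaxed, and the earlier procedure cannot beat the exponent $\gamma$. We also show that, if a constant factor may be lost, a branch need only pay for a Rényi entropy of its split, and that this price is necessary.

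## 1 Introduction

Algorithms such as CART [2] and C4.5 [10] grow a decision tree by repeatedly replacing a leaf with a test that lowers an index of impurity. Kearns and Mansour [6] explained their success in terms of boosting. If some binary test always removes a fraction $\gamma$ of the index of a leaf, then $s$ leaves suffice for training error $s^{-\gamma}$.

Tests with many outcomes use up the supply of leaves faster than binary tests, so the learner needs a rate of exchange between the two. Mansour and McAllester [8] posed this problem as a game. They proved that the bound $s^{-\gamma}$ survives if a $k$-way test removes a fraction of about $\gamma\ln k$. Their procedure must know $\gamma$ and $s$, and it uses only binary tests for the second half of its budget. Hatano [5] simplified the analysis and the conditions, and removed the need to know $\gamma$. (As we recall it, his rule charges $\lceil\log_2k\rceil$ and allows $k$ up to $s$ divided by the current number of leaves.) To our knowledge the guarantee for multi-way growth has remained $s^{-\gamma}$, and the best rate of exchange has not been determined.

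There is reason to expect more. A binary tree grown level by level has index at most $(1-\gamma)^d$ at depth $d$. This observation underlies known results on CART and on tree depth [9, 3], and it gives the exponent $\alpha=\log_2\frac1{1-\gamma}$ for complete binary trees. The question is which multi-way tests can be accepted without giving this up.

We answer it by solving the game. The optimal curve is logarithmic in $k$ until $k$ reaches roughly the budget available per leaf, and it is linear afterwards. The curve of [8] turns out to be too generous: following it can be polynomially worse than ignoring multi-way tests altogether. Our second theorem looks at how a test divides the remaining index among its outcomes, and replaces $\log k$ by an entropy, which can be much smaller. It needs no target size and no good binary tests. It also yields exponents above $\alpha$ when wide tests are better than binary ones.

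The proofs use three older ideas. Our first potential is built from the cost-complexity measure of CART [2]. Sums of powers of weights are standard in the study of adaptive partitions [1, 7]. Independent noisy copies of the label are a familiar hard case for tree boosting [6, 4].

## 2 Preliminaries

A *problem* consists of an instance set $\mathcal X$, a target $f:\mathcal X\to\{0,1\}$, a finite training set $S$ labeled by $f$, and a class $\mathcal H$ of branching functions. Each $h\in\mathcal H$ maps $\mathcal X$ to a set of $k\ge2$ values and is called a $k$-way branch. The binary branches form a nonempty class $\mathcal H_2$. An $\mathcal H$-tree has a branch at each internal node, with one child for each value.

The size $|T|$ of a tree is its number of leaves, and $T_{\ell,h}$ is the tree obtained by placing $h$ at the leaf $\ell$. For a node $v$, let $\hat p_v$ be the fraction of $S$ that reaches $v$, and let $\hat q_v$ be the fraction of positive examples among these. The training error is $\hat\epsilon(T)=\sum_\ell\hat p_\ell\min(\hat q_\ell,1-\hat q_\ell)$, summed over the leaves.

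Throughout, $\log$ has base 2 and
$$0<\gamma<1,\qquad \rho=1-\gamma,\qquad \alpha=\log(1/\rho).$$

## 3 Weak Learning and the Tree-Growth Game

An *index function* is a map $I:[0,1]\to[0,1]$ with $I(q)\ge\min(q,1-q)$. Examples are the Gini index $4q(1-q)$, the binary entropy, and the square-root index $2\sqrt{q(1-q)}$. The *weight* of a node is $w_v=\hat p_vI(\hat q_v)$, or 0 if no example reaches it. The index $I(T)$ of a tree is the total weight of its leaves, so $\hat\epsilon(T)\le I(T)$.

Suppose that a branch turns a leaf of weight $w>0$ into leaves of weights $r_1w,\dots,r_kw$. We call $(r_1,\dots,r_k)$ its *profile* and $r=\sum_ir_i$ its *residual*.

**Definition 1** *The $\gamma$-weak tree-growth hypothesis holds if, on every sample from $\mathcal X$ with positive index, some $h\in\mathcal H_2$ has residual at most $1-\gamma$.*

For the square-root index, classical weak learning implies such a hypothesis [6]. In the game of [8], an adversary offers branches at each leaf and must include a binary one of residual at most $1-\gamma$. The learner wants to minimize $I(T)$ using at most $s$ leaves.

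A tree is *greedy* if it is grown from a single leaf by always expanding a leaf of maximum weight. Growth stops if the index reaches zero. All our upper bounds are then trivial, so we ignore this case.

Let $e(n)=\prod_{i=1}^{n-1}(1-\gamma/i)$, which is $\Theta(n^{-\gamma})$ for fixed $\gamma$. The procedure of [8] grows a greedy tree with $s$ leaves. At each step it maximizes $(1-r)/(1-e(k))$ over the branches for which $k=2$ or $|T|<e(k)s\gamma/(2k)$.

**Theorem 3.1 (Mansour & McAllester)** *If every branch selected by this procedure has $r\le e(k)$, as is the case under the $\gamma$-weak tree-growth hypothesis, then $I(T)\le e(s)\le s^{-\gamma}$.*

## 4 Statement of the Main Theorems

Let $V$ be the function that interpolates $t^{-\alpha}$ linearly between consecutive powers of two:
$$V(t)=\rho^d\left(1+\gamma-\gamma t/2^d\right)\qquad(2^d\le t\le2^{d+1},\ d=0,1,\dots).$$
Then $V(2t)=\rho V(t)$ and $t^{-\alpha}\le V(t)\le t^{-\alpha}/\rho$. For integers $2^d\le n<2^{d+1}$ we have
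$$\frac{V(n+1)}{V(n)}=1-\frac{\gamma}{2^d-\gamma(n-2^d)}\le1-\frac\gamma n .$$
Hence $V(s)\le e(s)$, with strict inequality for all $s\ge4$.

A $k$-way branch *fits* in $T$ if $|T|+k-1\le s$. Its *level* is then the nonnegative integer
$$j=\left\lfloor\log\frac{s-k}{|T|-1}\right\rfloor ,$$
with $j=\infty$ when $|T|=1$. Thus $2^j$ is roughly the budget left for each of the other leaves. Writing $D=\lceil\log k\rceil$, we define the trade-off curve
$$c_j(k)=\begin{cases}\rho^D/V(2^D/k)&\text{if }k\le2^{j+1},\\[2pt] \rho^j\left(1+\gamma-\gamma k/2^j\right)&\text{if }k>2^{j+1}.\end{cases}$$
In particular $c_j(2)=1-\gamma$. The first case includes every $k\le s/|T|$. As $\gamma\to0$, the required return $(1-c_j(k))/\gamma$ tends to $D+1-2^D/k$ in the first case, which is within $0.09$ of $\log k$. In the second case it tends to $j-1+k/2^j$.

The curve can be used without knowing $\gamma$. The first expression equals $k/\big((2^D-k)\rho^{1-D}+(2k-2^D)\rho^{-D}\big)$, which decreases with $\gamma$. The second decreases with $\gamma$ while it is nonnegative, and once negative it stays negative. Define the *edge* of a branch as the supremum of the $\gamma\in(0,1)$ for which $r\le c_j(k)$, or 0 if there are none. By continuity, the edge is at least $\gamma$ exactly when $r\le c_j(k)$. The *edge procedure* is as follows.

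$T\leftarrow$ a single leaf
**WHILE** $(|T|<s)$ **DO**
$\qquad\ell\leftarrow$ a leaf of maximum weight
$\qquad h\leftarrow$ a branch of maximum edge at $\ell$ among those that fit
$\qquad T\leftarrow T_{\ell,h}$
**END-WHILE**

**Theorem 4.1** *Let $T$ be a greedy tree with $s$ leaves in which every branch had residual $r\le c_j(k)$ when it was added. Then*
$$\hat\epsilon(T)\le I(T)\le V(s)\le\frac{s^{-\alpha}}{1-\gamma}.$$
*In particular, this holds for the output of the edge procedure under the $\gamma$-weak tree-growth hypothesis.*

The curve sees a profile only through $k$ and $r$. The next theorem uses the whole profile and applies to any desired exponent $\beta>0$. Put $p=1/(1+\beta)$ and consider the condition
$$\sum_i r_i^{\,p}\le1.\tag{1}$$
For $r>0$ this says that $\log(1/r)\ge\beta H_p$, where $H_p=\frac1{1-p}\log\sum_i(r_i/r)^p$ is the Rényi entropy of the children's shares of the remaining index. Since $H_p\le\log k$, condition (1) holds whenever $r\le k^{-\beta}$. For an uneven split it asks for much less. It resembles the gain ratio of C4.5 [10], which instead uses the Shannon entropy of the children's shares of the sample.

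**Theorem 4.2** *Let $T$ be a greedy tree in which every branch satisfies (1) and at least $m$ branches have residual at most $1-\gamma$. Then*
$$I(T)\le\big(\kappa(m+1)\big)^{-\beta},\qquad\text{where }\kappa=\min\{1/2,\ 1-(1-\gamma)^p\}.$$

This places no restriction on when wide branches are used. It contains the bound $s^{-\gamma}$ of Theorem 3.1 up to a factor $(4/\gamma)^\gamma\le4$. Indeed, those runs satisfy (1) with $\beta=\gamma$, and they have $m+1\ge s/2$ and $\kappa\ge\gamma/2$.

Theorem 4.2 also gives a procedure with no target size. Fix $K\ge2$. Call a branch *affordable* if the tree it produces has at most $K$ times as many leaves as internal nodes. In a tree grown by affordable branches, every branch with $k\le K$ is affordable. Define the *exponent* of a branch as the supremum of the $\beta$ for which both (1) and $r\le2^{-\beta}$ hold, or 0 if there are none.

**Corollary 4.3** *Grow a greedy tree by always selecting an affordable branch of maximum exponent. If all selected exponents are at least $\beta>0$, then after every step*
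$$I(T)\le\left(\frac{K}{1-2^{-\beta/(1+\beta)}}\right)^{\beta}|T|^{-\beta}.$$
*This is the case if, for some $k\le K$, every sample of positive index has a $k$-way branch of residual at most $k^{-\beta}$.*

So the learner obtains the exponent of the best width up to $K$ without being told which width that is. Our last theorem shows that these results cannot be improved.

**Theorem 4.4** *Let $I(q)=2\sqrt{q(1-q)}$. Each of the following is witnessed by finite problems that satisfy the $\gamma$-weak tree-growth hypothesis.*

*(a) For all $s$ and $\xi>0$ there is a problem on which every $\mathcal H$-tree with at most $s$ leaves has $I(T)\ge V(s)-\xi$ and $\hat\epsilon(T)\ge\frac14s^{-\alpha}\exp(-b\sqrt{\log s})$. Here $b$ depends only on $\gamma$.*

*(b) For any $k\ge2$ and $0\le j\le\infty$, the bound $I(T)\le V(s)$ for greedy trees in Theorem 4.1 becomes false if the single value $c_j(k)$ is replaced by a larger positive number.*

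*(c) For every $\gamma'>\gamma$ and all large $s$ there is a problem on which the procedure of Theorem 3.1 has $\hat\epsilon(T)\ge s^{-\gamma'}$.*

*(d) Suppose that a positive vector with sum at most 1 violates (1). Then for some $\beta'<\beta$ there are arbitrarily large greedy trees, with all profiles arbitrarily close to this vector, for which $I(T)\ge\frac12|T|^{-\beta'}$.*

## 5 Proof of Theorem 4.1

We put a price $\lambda>0$ on each leaf. For real $w$ define
$$\Phi_\lambda(w)=\min_{d=0,1,\dots}\left(\rho^dw+2^d\lambda\right),\qquad\lambda_d=\gamma(\rho/2)^d .$$
The $d$th term is the index plus the price of a complete binary subtree of depth $d$ whose branches have residual $\rho$. The function $\Phi_\lambda$ is concave and strictly increasing. Also $\Phi_{t\lambda}(tw)=t\Phi_\lambda(w)$ for $t>0$.

**Lemma 5.1** *(i) The $d$th term attains the minimum if and only if $\lambda_dw\le\lambda$ and, when $d\ge1$, also $\lambda\le\lambda_{d-1}w$.*

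*(ii) For $w\ge0$ and real $t\ge1$ we have $\Phi_\lambda(w)\le wV(t)+t\lambda$. Equality holds if $2^d\le t\le2^{d+1}$ and $\lambda=\lambda_dw$.*

**Proof:** Term $d+1$ minus term $d$ equals $2^d(\lambda-\lambda_dw)$, which gives (i). If $2^d\le t\le2^{d+1}$, then $wV(t)+t\lambda$ is a convex combination of these two terms. Both are minimal when $\lambda=\lambda_dw$. $\square$

By (i), the second case of the curve can be written as
$$c_j(k)=\Phi_{\lambda_j}(1)-k\lambda_j\qquad(k>2^{j+1}).\tag{2}$$
The first case is $c_\infty(k)$. Since $\rho\le V(2^D/k)\le1$ and $2^{D-1}<k\le2^D$, it satisfies
$$(\rho/2)^D\le c_\infty(k)/k\le(\rho/2)^{D-1}.\tag{3}$$

**Lemma 5.2** *For all $j$ and $k$ we have $c_j(k)\le c_\infty(k)$.*

**Proof:** We may assume $k>2^{j+1}$, that is, $j\le D-2$. Write $k=2^{D-1}(1+x)$ with $0<x\le1$. Bounding the minimum in (2) by term $D-1$ and using $\lambda_j\ge\lambda_{D-2}$ gives
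$$c_j(k)\le\rho^{D-1}-(k-2^{D-1})\lambda_{D-2}=\rho^{D-1}\left(1-\frac{2\gamma x}{\rho}\right).$$
On the other hand $V(2^D/k)=(\rho+(1+\gamma)x)/(1+x)$, so
$$c_\infty(k)=\rho^{D-1}\left(1-\frac{2\gamma x}{\rho+(1+\gamma)x}\right),$$
which is larger. $\square$

The next lemma says that a branch that meets the curve is worth taking when leaves are cheap.

**Lemma 5.3** *Let $0\le r\le c_j(k)$ and $i=\min(j,D-1)$. Then $\Phi_{k\lambda}(r)\le\Phi_\lambda(1)$ for all $0<\lambda\le\lambda_i$.*

**Proof:** By Lemma 5.1(i), $\Phi_\lambda(1)=\rho^d+2^d\lambda$ for some $d\ge i+1$.

Suppose first that $d\ge D$. Lemma 5.1(ii) with $t=2^d/k$, together with Lemma 5.2, gives
$$\Phi_{k\lambda}(r)\le c_\infty(k)\,\rho^{d-D}V(2^D/k)+2^d\lambda=\rho^d+2^d\lambda .$$

Otherwise $i+1\le d\le D-1$. Then $i=j$ and $k>2^d\ge2^{j+1}$, so (2) gives
$$\Phi_{k\lambda}(r)\le r+k\lambda\le\Phi_{\lambda_j}(1)-k(\lambda_j-\lambda)\le\rho^d+2^d\lambda_j-2^d(\lambda_j-\lambda)=\rho^d+2^d\lambda.\qquad\square$$

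For a tree with $|T|\le s$ define the potential
$$U(T)=\sup_{\lambda>0}\Big(\sum_{\ell}\Phi_\lambda(w_\ell)-s\lambda\Big).$$
We always have $\Phi_\lambda(w)\le w+\lambda$, with equality for large $\lambda$. Therefore
$$U(T)\le I(T),\quad\text{with equality when }|T|=s.\tag{4}$$
By Lemma 5.1(ii), a single leaf of weight $w>0$ has potential $wV(s)$.

**Lemma 5.4** *Suppose that a branch fits, is placed at a leaf of maximum weight, and has $r\le c_j(k)$. Then it does not increase $U$.*

**Proof:** Scaling all weights scales $U$ by the same factor, so we may take the expanded leaf to have weight 1. By concavity its children contribute at most $k\Phi_\lambda(r/k)=\Phi_{k\lambda}(r)$ to the sum. The new potential is therefore at most $\sup_\lambda G(\lambda)$, where
$$G(\lambda)=\Phi_{k\lambda}(r)+\sum_{\text{other leaves }\ell}\Phi_\lambda(w_\ell)-s\lambda .$$
Let $i=\min(j,D-1)$. For $\lambda\le\lambda_i$, Lemma 5.3 gives $G(\lambda)\le U(T)$.

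Now let $\lambda\ge\lambda_i$. Lemma 5.2 and (3) give $r/k\le(\rho/2)^i$. Hence $\lambda_0r\le k\lambda_i$, and $\Phi_{k\lambda}(r)=r+k\lambda$ throughout this range. Every other leaf has $w_\ell\le1$, so the minimum defining $\Phi_{\lambda_i}(w_\ell)$ is attained at some $d\le i$. Using the same term at $\lambda$ shows that
$$\Phi_\lambda(w_\ell)\le\Phi_{\lambda_i}(w_\ell)+2^i(\lambda-\lambda_i).$$
It follows that
$$G(\lambda)-G(\lambda_i)\le\big(k+(|T|-1)2^i-s\big)(\lambda-\lambda_i).$$
The first factor is at most zero, because the branch fits and $i\le j$. So $G(\lambda)\le G(\lambda_i)\le U(T)$ in this range as well. $\square$

The potential starts at no more than $V(s)$, never increases, and ends at $I(T)$. This proves the bound in Theorem 4.1. Under the weak tree-growth hypothesis a binary branch of edge at least $\gamma$ is always available, and it fits. Every branch selected by the edge procedure therefore has $r\le c_j(k)$, which proves the last assertion.

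## 6 Proof of Theorem 4.2

The claim is immediate for a single leaf, so assume that $T$ has an internal node. By (1) no child is heavier than its parent, and so the weights of the successively expanded leaves do not increase. Let $\theta>0$ be the last of these weights. Internal nodes have weight at least $\theta$, and leaves have weight at most $\theta$.

Put $x_v=(w_v/\theta)^p$. By (1), the values of $x$ at the children of $v$ sum to at most $x_v$. At the root, $x\le\theta^{-p}$.

**Lemma 6.1** *We have $\kappa(m+1)\le\theta^{-p}$.*

**Proof:** Let $\psi(x)=\max(x-\frac12,0)$. For an internal node $v$ define
$$\delta_v=\psi(x_v)-\sum_{u\text{ child of }v}\psi(x_u).$$
Recall that $x_v\ge1$, and call a child $u$ large if $x_u>\frac12$.

- If no child is large, then $\delta_v=x_v-\frac12\ge\frac12$.
- If at least two are large, then the sum is at most $x_v-1$, so again $\delta_v\ge\frac12$.
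- If only child $i$ is large, then $\delta_v=x_v(1-r_i^{\,p})\ge0$. This is at least $1-\rho^p$ when the residual is at most $\rho$.

Thus every $\delta_v$ is nonnegative, and at least $m$ of them are at least $\kappa$. Their sum telescopes to at most $\psi(x_{\rm root})\le\theta^{-p}-\frac12$. The lemma follows since $\kappa\le\frac12$. $\square$

At a leaf, $w_\ell/\theta\le1$ implies $w_\ell\le\theta x_\ell$. Since $(1-p)/p=\beta$, we conclude that
$$I(T)\le\theta\sum_\ell x_\ell\le\theta^{1-p}=(\theta^{-p})^{-\beta}\le\big(\kappa(m+1)\big)^{-\beta}.$$
This proves Theorem 4.2.

For Corollary 4.3, note that both conditions defining the exponent are closed and become weaker as $\beta$ decreases. So every selected branch satisfies (1) and has $r\le2^{-\beta}$. Apply Theorem 4.2 with $1-\gamma=2^{-\beta}$ and with $m\ge|T|/K$ the number of internal nodes. Here $\kappa=1-2^{-\beta/(1+\beta)}$. Finally, a branch with $k\le K$ and $r\le k^{-\beta}$ is affordable and has exponent at least $\beta$.

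## 7 Proof of Theorem 4.4

A *channel* is a pair $(P,Q)$ of positive distributions on $k$ values. In the *ideal model* the label is a fair coin and the attributes are independent given the label. Each attribute is a copy of a channel, distributed as $P$ on positive examples and as $Q$ on negative ones.

Under the square-root index, the weight of a node is twice the geometric mean of its positive and negative masses. So the root has weight 1, and an attribute has profile $(\sqrt{P_iQ_i})_i$ wherever it has not already been tested. Repeated tests on a path can be deleted without changing the index or the error. We therefore consider only trees without them.

Every positive vector $(r_1,\dots,r_k)$ with $k\ge2$ and sum $r\le1$ is the profile of a channel. To see this, choose $\varphi,\chi\in(0,\pi/2)$ with $\cos(\varphi-\chi)=r$ and $\cos(\varphi+\chi)=2r_1-r$. Then $\cos\varphi\cos\chi=r_1$ and $\sin\varphi\sin\chi=r-r_1$. Set $P_1=\cos^2\varphi$ and $Q_1=\cos^2\chi$, and divide the remaining masses in proportion to $r_2,\dots,r_k$.

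For even $k$ and $0<r<1$ we also use the *symmetric channel* $B(k,r)$. Half of its values have $(P_i,Q_i)=\frac rk(\exp(b),\exp(-b))$, and the other half have the reverse pair. The parameter $b>0$ is given by $r\cosh b=1$. The profile is $(r/k,\dots,r/k)$.

**Lemma 7.1** *Fix $s$ and a finite list of channels that includes $B(2,\rho)$. There is a sequence of finite problems with the following properties.*

*(i) The class $\mathcal H$ consists of at least $s$ attributes for each channel. The joint frequencies in $S$ of the label and any $s$ or fewer distinct attributes converge uniformly to those of the ideal model.*

*(ii) On every sample of positive index, some attribute for $B(2,\rho)$ has residual at most $\rho$.*

**Proof:** The channel $B(2,\rho)$ is a bit that agrees with the label with probability $a>\frac12$, where $2\sqrt{a(1-a)}=\rho$. Let $M$ be large. Given a fair label, draw $z$ uniformly from the strings in $\{0,1\}^M$ that agree with the label in exactly $\lceil aM\rceil$ places. The majority of $z$ is the label, and this defines $f$. The bits of $z$ are the attributes for $B(2,\rho)$.

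For each other channel, add $s$ conditionally independent attributes whose laws are rational and converge to that channel as $M\to\infty$. All probabilities are now rational. By adding a coordinate that no branch reads, we can make the distribution uniform on a finite set $\mathcal X$. Let $S$ consist of all of $\mathcal X$. Property (i) holds because $s$ draws without replacement become independent as $M\to\infty$.

For (ii), take a sample containing both labels. Let $x_i$ be the fraction of its positive examples with $z_i=1$, and let $y_i$ be the fraction of its negative examples with $z_i=0$. The average of $t_i=(x_i+y_i)/2$ over $i$ is at least $a$. Choose $i$ with $t_i\ge a$. By Cauchy–Schwarz, the residual of $z_i$ is
$$\sqrt{x_i(1-y_i)}+\sqrt{y_i(1-x_i)}\le2\sqrt{t_i(1-t_i)}\le\rho.\qquad\square$$

By (i), the weights, profiles, index and error of all trees with at most $s$ leaves converge uniformly to their ideal values. We may therefore calculate in the ideal model and then pass to a problem far enough along the sequence.

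**Lemma 7.2** *In the ideal model, let $T$ have at most $s$ leaves and use only symmetric channels with parameters at most $b$. Walk from the root to a leaf by choosing children uniformly at random. Write $k_v$ and $r_v$ for the width and residual at each internal node $v$ visited. Then $\mathbb E\sum_v\log k_v\le\log s$ and*
$$\hat\epsilon(T)\ge\tfrac12\,2^{-\mathbb E\sum_v\log(1/r_v)}\exp\big(-b\sqrt{\log s}\big).$$

**Proof:** A leaf is reached with probability $\prod_v1/k_v$. The first expectation is thus the entropy of the leaf reached, which is at most $\log s$.

The two masses at a leaf are $\frac12\prod_v(r_v/k_v)\exp(\pm Z)$. Here $Z$ is a sum of terms $\pm b_v$, where $b_v$ is the parameter at $v$, and each sign is fair given the earlier steps. Hence
$$\hat\epsilon(T)=\tfrac12\,\mathbb E\Big[\exp(-|Z|)\prod_vr_v\Big],\qquad \mathbb EZ^2=\mathbb E\sum_vb_v^2\le b^2\log s .$$
Now apply Jensen's inequality and $\mathbb E|Z|\le\sqrt{\mathbb EZ^2}$. $\square$

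**Lemma 7.3** *In the ideal model, if $T'$ extends $T$ by branches $B(2,\rho)$ and $|T'|\le s$, then $I(T')\ge U(T)$.*

**Proof:** We have
$$2\Phi_\lambda(\rho w/2)=\min_{d\ge1}(\rho^dw+2^d\lambda)\ge\Phi_\lambda(w).\tag{5}$$
So these branches never decrease $U$, and (4) completes the proof. $\square$

**Proof of (a):** Use only the channel $B(2,\rho)$. Lemma 7.3, applied to a single leaf, gives ideal index at least $V(s)$. The error bound follows from Lemma 7.2, since $\log(1/r_v)=\alpha\log k_v$ at every node. $\square$

**Proof of (b):** Put $c=c_j(k)$. Choose $r\in(0,1)$ strictly between $c$ and its replacement, and add a channel with profile $(r/k,\dots,r/k)$. We grow a greedy tree that uses this channel once, at level $j$. At all other steps it uses the binary branches of Lemma 7.1(ii). Far enough along the sequence, this tree obeys the modified curve. Its initial binary steps proceed one depth at a time, because their ideal weights strictly decrease with depth.

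By Lemma 7.3 it suffices to arrange that $U>V(s)$ in the ideal model just after the exceptional step. There are three cases.

*Case $j=\infty$.* Take $s=2^D$ and make the step at the root. By Lemma 5.1(ii), $U=rV(2^D/k)>\rho^D=V(s)$.

*Case $k\le2^{j+1}<\infty$.* Take $s=2^{j+2}$ and make the step when there are three leaves. Its level is $j$, since $2^j\le(s-k)/2<2^{j+1}$. Rescale so that the three weights are $1,\rho/2,\rho/2$. In these units we must exceed $2\rho^{j+1}$.

Set $\lambda=\lambda_{j+1-D}\,c/k$, which lies in $[\lambda_{j+1},\lambda_j]$ by (3). Lemma 5.1(ii) with $t=2^{j+1}/k$, and Lemma 5.1(i), give
$$\Phi_{k\lambda}(c)=\rho^{j+1}+2^{j+1}\lambda=\Phi_\lambda(1).$$
Using $r>c$ and (5), we obtain
$$U\ge\Phi_{k\lambda}(r)+2\Phi_\lambda(\rho/2)-s\lambda>2\Phi_\lambda(1)-s\lambda=2\rho^{j+1}.$$

*Case $k>2^{j+1}$.* Let $n\ge k$ be a power of two. Take $s=(n-1)2^j+k$ and make the step when there are $n$ leaves. Its level is $j$, and $2^j\le s/n\le2^{j+1}$. Rescale the $n$ equal weights to 1, so that we must exceed $nV(s/n)$.

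Since $c\le\rho^j$, we have $\lambda_0c\le k\lambda_j$. Lemma 5.1(i) and (2) then give $\Phi_{k\lambda_j}(c)=c+k\lambda_j=\Phi_{\lambda_j}(1)$. Therefore
$$U\ge\Phi_{k\lambda_j}(r)+(n-1)\Phi_{\lambda_j}(1)-s\lambda_j>n\Phi_{\lambda_j}(1)-s\lambda_j=nV(s/n).\qquad\square$$

**Proof of (c):** Fix $\beta$ with $\gamma<\beta<\min(\gamma',\alpha)$. Since $e(k)=\Theta(k^{-\gamma})$, we can fix an even $k>2$ with $k^{-\beta}<e(k)$ and $e(k)\gamma/2\ge1/k$. Use the channels $B(2,\rho)$ and $B(k,k^{-\beta})$, and let $t=\lfloor\log_ks\rfloor-2$.

While $|T|<k^t$ we have $|T|<s/k^2\le e(k)s\gamma/(2k)$, so the procedure allows $k$-way branches. The ideal score $(1-r)/(1-e(k))$ of an untested wide attribute exceeds 1. An untested binary attribute has ideal score 1. A repeated attribute has score 0 and is never chosen. Far enough along the sequence, the procedure therefore begins by building the complete $k$-ary tree of depth $t$.

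In the final tree, every node has $\log(1/r_v)\le\alpha\log k_v$ in the ideal model. The first $t$ nodes of each path have $\log(1/r_v)=\beta\log k$. Hence
$$\mathbb E\sum_v\log(1/r_v)\le\alpha\log s-(\alpha-\beta)t\log k\le\beta\log s+3\alpha\log k .$$
By Lemma 7.2 the ideal error is at least $s^{-\beta-o(1)}$, which exceeds $2s^{-\gamma'}$ for large $s$. $\square$

**Proof of (d):** Choose $p'\in(p,1)$ with $\sum_ir_i^{\,p'}\ge1$, and let $\beta'=1/p'-1<\beta$. Grow a greedy tree using only copies of a channel with the given profile. By induction its ideal weights satisfy $\sum_\ell w_\ell^{\,p'}\ge1$. Hölder's inequality gives $1\le|T|^{1-p'}I(T)^{p'}$, that is, $I(T)\ge|T|^{-\beta'}$. Lemma 7.1 transfers this to finite problems with a loss of at most a factor 2. $\square$

We finish by showing that, in the game, the choice of index does not matter. Let $I$ be continuous and concave with $I(0)=I(1)=0$ and $I(\frac12)=1$. This covers the Gini index and the entropy.

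**Lemma 7.4** *For such an index, the positive and negative masses of a node of weight $w>0$ can be divided so as to produce any positive profile with sum at most 1.*

**Proof:** Let the masses be $(\mu_1,\mu_0)$, with positive fraction $q$. For $t\in[q,1)$, give the first child the masses $\frac{r_1w}{I(t)}(t,1-t)$, which have weight $r_1w$. At $t=q$ these are $r_1(\mu_1,\mu_0)$, and the remainder has weight $(1-r_1)w$.

As $t$ grows, concavity implies that the child's negative mass does not increase. Its positive mass tends to infinity as $t\to1$. When that mass first reaches $\mu_1$, the remainder has weight 0. Some intermediate $t$ therefore leaves a remainder of weight $(r_2+\dots+r_k)w$. Divide it in proportion to $r_2,\dots,r_k$. $\square$

Weight is a uniformly continuous function of the two masses. On a large balanced sample, the adversary can therefore round these divisions and reproduce any finite list of positive profiles, to any accuracy, for $s$ steps. For binary branches it aims at a residual slightly below $\rho$, so that its offers remain legal. The index bound in (a), and parts (b) and (d), thus hold in the game for every such index. For these other indices we do not claim that one fixed class satisfies Definition 1 on all samples. For each of them the value of the game, taken as a supremum over samples, is exactly $V(s)$.
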